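\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathbf{X}}

\title{How Many Consumers Spend More at Every Quantile?\\
Sharp Bounds and Minimax Rates for Individual Causal Effects on Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal studies of distribution-valued outcomes, such as a consumer's spending distribution, report an average effect at each quantile. This average can be positive everywhere although no individual's distribution rises. We study the share of units whose own effect curves lie in a given band at all quantiles at once, for any number of ordered treatments. The share is partially identified, and its sharp bounds are optimal transport problems on an infinite-dimensional space. We show that the two bounds behave in opposite ways. The lower bound has an explicit form and is estimated by one bipartite matching. Suppose the overall level of spending has a bounded conditional density. Then the minimax error, uniformly over all bands, is of order $N^{-1/2}$ for quantile functions of smoothness $s>1$ and $N^{-1/2}\log^{3/4}N$ for Lipschitz ones. For arbitrary distributions on a bounded interval it is $N^{-1/2}\log N$, up to a factor $\log\log N$. In the same models, the upper bound on the share whose distribution rises has minimax error of order $(\log N)^{-s}$, and no estimator improves on a constant guess without smoothness. We also give a limit law, a finite-sample confidence bound and a doubly robust estimator for the lower bound.
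\end{abstract}

\section{Introduction}

A platform that offers consumer credit records many orders for each customer. The amounts paid form that customer's \textbf{\textit{spending distribution}}. \citet{li} estimate how credit lines change these distributions. Their target is the causal effect map, the population average of the change in the quantile function. They find it positive at all quantiles and largest at the top, and conclude that consumers direct extra credit to luxuries more than to necessities.

That conclusion concerns individuals, and an average cannot establish it. Suppose that under a low credit line every consumer pays 10 dollars on half of her orders and 50 on the rest. Under a high line, half of the consumers move to the amounts $(30,40)$ and the others to $(5,100)$. The causal effect map is $7.5$ below the median and $20$ above it, which is the reported pattern. Yet nobody spends more at every quantile. We therefore ask: \textit{what share of consumers respond in the way that the average suggests?}

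Each consumer is seen under one credit line only, so this share can only be bounded. The sharp bounds optimize over couplings of probability laws on a space of distributions. Estimation rates for optimal transport typically deteriorate with dimension, and here the dimension is infinite. This leads to a second question: \textit{can the sharp bounds be learned from a sample of realistic size?}

In this paper, we answer both questions. The smallest share compatible with the data, which we call the \textbf{\textit{guaranteed share}}, can be learned at nearly the parametric rate, even with no smoothness at all. The largest compatible share cannot be learned at any polynomial rate. Table~\ref{tab:rates} lists the rates.

Our contributions are the following.
\begin{itemize}
\item We give a formula for the guaranteed share, for any band and any number of ordered treatments (Theorem~\ref{thm:id}). Its sample version is a maximum matching.
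\item We determine its minimax rate uniformly over bands, including the power of the logarithm (Theorem~\ref{thm:rate}). One estimator, with no tuning parameter, achieves all the upper bounds.
\item We prove that the opposite bound is only logarithmically estimable. The guaranteed share also loses every polynomial rate if the band is replaced by a 2-Wasserstein ball (Theorem~\ref{thm:hard}).
\end{itemize}

\begin{table}[h]
\centering
\caption{Minimax errors with $N$ units per treatment, under Assumption~\ref{ass:level}. The starred entry is exact up to a factor $\log\log N$, and the others up to constants.}
\label{tab:rates}
\begin{tabular}{lcc}
\toprule
Quantile functions & Lower bound, over all bands & Upper bound, for dominance\\
\midrule
Arbitrary & $N^{-1/2}\log N$ $(*)$ & $1$\\
Lipschitz & $N^{-1/2}\log^{3/4}N$ & $(\log N)^{-1}$\\
H\"older, $s>1$ & $N^{-1/2}$ & $(\log N)^{-s}$\\
\bottomrule
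\end{tabular}
\end{table}

\section{Related Work}

Causal inference with distribution-valued outcomes was developed by \citet{lin}. It was extended to several treatments by \citet{li} and to geodesic spaces by \citet{geo}. \citet{mtr} bound the mean quantile function under the assumption that treatment raises every unit's distribution. These papers target Fr\'echet means. We study the share of units for which such a monotone response holds.

For scalar outcomes, sharp bounds on the law of the individual effect follow from \citet{makarov} and \citet{rusch}, and \citet{fanpark} give root-$N$ inference. \citet{cote} study scalar effects under monotone response. \citet{ep} treat the probabilistic problem for random vectors, and the one-sided, two-treatment case of Theorem~\ref{thm:id} is a function-valued analogue of their bound. \citet{jls} obtain valid inference from estimated dual variables and sample splitting, an idea that we use in Corollary~\ref{cor:cert}. \citet{gao} estimate multi-marginal bounds for vector outcomes, at rates that worsen with dimension. On smoothness classes of functions, empirical measures converge only logarithmically in Wasserstein distance \citep{lei}. We know of no earlier polynomial rate for sharp bounds on the law of an infinite-dimensional individual effect.

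Transport values are easier to estimate when the dual variables lie in a small class. \citet{hsm} obtain such a class when one marginal has low complexity. Here all marginals are infinite-dimensional, and the small class comes from the order structure. For Lipschitz curves we adapt the analysis of planar matching by \citet{shor}, \citet{ls} and \citet{tal}, which is the source of the exponent $3/4$. For arbitrary distributions that exponent turns out to be wrong, and both bounds need different arguments. One ingredient is a bracketing bound for boxes under any measure, in the spirit of the bound of \citet{gnewuch} for Lebesgue measure.

\section{Causal Inference Framework}

The treatment $D$ takes ordered values $d^1,\dots,d^r$, with $r\ge2$, and $\X$ denotes covariates. The potential outcome $\cY(d^i)$ is a distribution on $[0,1]$, with quantile function $Q_i=\cY(d^i)^{-1}$. Let $\cQ$ be the set of these quantile functions. It is compact in the $L^2$ metric, which is the 2-Wasserstein metric. Inequalities between functions hold almost everywhere. The law of $Q_i$ is $\Pi_i$.

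For bounded measurable functions $a,b$, the \textit{order interval} $[a,b]$ is $\{Q\in\cQ:a\le Q\le b\}$. Let $\cI$ be the class of order intervals, and put $\|\nu\|_{\cI}=\sup_{I\in\cI}|\nu(I)|$ for a signed measure $\nu$.

\subsection{Causal Assumptions}

We assume consistency, ignorability given $\X$, and overlap, as in \citet{li}. These identify each $\Pi_i$. Except in Corollary~\ref{cor:dml}, we consider a randomized experiment without covariates, which supplies independent samples of size $N$ from $\Pi_1,\dots,\Pi_r$.

Write $Q=Z+x$, where $Z=\int_0^1Q$ is the \textit{level} (average spending) and $x$ is the \textit{shape}. The next assumption is used only for rates and limit laws.

\begin{assumption}[Diffuse level]\label{ass:level}
Under each $\Pi_i$, the level has a conditional density given the shape, bounded by $\kappa$.
\end{assumption}

The law of the shape is unrestricted. Appendix~\ref{app:ass} discusses the assumption.

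Let $\cQ_0=\cQ$. For $s\ge1$, let $\cQ_s$ consist of the $Q\in\cQ$ whose derivatives up to order $m=\lceil s\rceil-1$ are bounded by $R$, with the $m$th derivative $(s-m)$-H\"older with constant $R$. The model $\cM_s$ consists of all $(\Pi_1,\dots,\Pi_r)$ on $\cQ_s$ that satisfy Assumption~\ref{ass:level}. We fix $\kappa\ge4$ and $R\ge1$. Constants $c,C>0$ depend only on $r,s,\kappa,R$.

\subsection{Causal Quantities on Individual Distributions}

\begin{definition}
A \textit{band} $h$ is a list of bounded measurable functions $h_i^-\le h_i^+$, $1\le i<r$. Its \textit{share} is
\[
\theta(h)=\PP\{h_i^-\le Q_{i+1}-Q_i\le h_i^+\ \text{ for all } i<r\}.
\]
The \textit{guaranteed share} $L(h)$ is the infimum of $\theta(h)$ over all joint laws with marginals $\Pi_1,\dots,\Pi_r$. The supremum is $U(h)$.
\end{definition}

By convexity, the shares compatible with the marginals form an interval with endpoints $L(h)$ and $U(h)$. The \textit{dominance band} has $h_i^-=0$ and $h_i^+=1$. It counts consumers whose spending weakly rises at every quantile with each increase of the credit line. A band that is close to zero at low quantiles and high at top quantiles counts consumers who spend the extra credit on luxuries.

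\begin{theorem}\label{thm:id}
Call $a_i\le b_i$ in $\cQ$, $1\le i\le r$, \emph{feasible} for $h$ if $a_{i+1}-b_i\ge h_i^-$ and $b_{i+1}-a_i\le h_i^+$ for all $i<r$. For arbitrary laws $\Pi_i$ on $\cQ$,
\begin{equation}\label{eq:L}
L(h)=\max\Big\{0,\ \sup_{\text{\rm feasible}}\ \sum_{i=1}^r\Pi_i[a_i,b_i]-(r-1)\Big\}.
\end{equation}
\end{theorem}

For two treatments and the dominance band, \eqref{eq:L} reads
\[
L=\sup_{q\in\cQ}\big[\PP\{Q_1\le q\}+\PP\{Q_2\ge q\}-1\big].
\]
Thus all the evidence for individual dominance is carried by a separating distribution $q$.

\begin{remark}\
\begin{enumerate}
\item Scalar bounds at each quantile do not determine $L$. Let $Q_2=q$ be fixed, and split the quantile levels into $k$ blocks. If $Q_1$ exceeds $q$ on one uniformly chosen block, the dominance share is $0$. If it exceeds $q$ on all blocks with probability $1/k$, and otherwise on none, the share is $1-1/k$. In both cases each quantile rises with probability $1-1/k$.
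\item $L(h)$ is the worst-case coverage of $h$ as a simultaneous prediction band for individual effects. By Theorem~\ref{thm:id}, this coverage exceeds $1-\alpha$ exactly when $h$ contains the differences of outcome bands whose miscoverage probabilities sum to less than $\alpha$.
\end{enumerate}
\end{remark}

\subsection{Estimators}

The \textit{matching estimator} $\hat L(h)$ is \eqref{eq:L} with each $\Pi_i$ replaced by its empirical law $\hat\Pi_i$. A curve $Q$ in arm $i$ and a curve $Q'$ in arm $i+1$ \textit{conflict} if $h_i^-\le Q'-Q\le h_i^+$ fails. Let $M$ be the largest number of disjoint conflicting pairs of sampled units. We show in Appendix~\ref{app:id} that
\begin{equation}\label{eq:match}
\hat L(h)=(1-M/N)_+.
\end{equation}

For observational data, take $N$ independent copies of $(D,\X,Q)$, split into a fixed number of equal folds. Let $\pi_i(\X)=\PP\{D=d^i\mid\X\}$ and $m_i(I\mid\X)=\PP\{Q\in I\mid D=d^i,\X\}$. Following \citet{dml}, set
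\[
\hat\Pi_i^{DML}(I)=\frac1N\sum_{u=1}^N\Big[\hat m_i(I\mid\X_u)+\frac{\one\{D_u=d^i\}}{\hat\pi_i(\X_u)}\big(\one\{Q^{(u)}\in I\}-\hat m_i(I\mid\X_u)\big)\Big],
\]
where the estimates used for unit $u$ are trained on the other folds. Substituting these in \eqref{eq:L} defines $\hat L^{DML}(h)$.

\subsection{Theory and Algorithm}

For $N\ge3$ define
\[
\psi_N=\begin{cases}N^{-1/2}\log N,&s=0,\\ N^{-1/2}\log^{3/4}N,&s=1,\\ N^{-1/2},&s>1.\end{cases}
\]
Expectations of suprema are outer expectations where necessary. All proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:rate}
Let $s=0$ or $s\ge1$.
\begin{enumerate}
\item $\sup_{\cM_s}\E\sup_h|\hat L(h)-L(h)|\le C\psi_N$.
\item For large $N$, every estimator $\tilde L$ satisfies
\[
\sup_{\cM_s}\E\sup_h|\tilde L(h)-L(h)|\ge\begin{cases}c\psi_N/\log\log N,&s=0,\\ c\psi_N,&s\ge1.\end{cases}
\]
There is also a single band for which the minimax error is at least $cN^{-1/2}$.
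\item Let $s>1$, and fix laws in $\cM_s$ and a band with $L(h)>0$. Then
\[
\sqrt N\big(\hat L(h)-L(h)\big)\ \rightsquigarrow\ \sup\sum_{i=1}^r\mathbb G_i[a_i,b_i].
\]
Here the $\mathbb G_i$ are independent $\Pi_i$-Brownian bridges, and the supremum runs over the maximizers in \eqref{eq:L}. If the maximizing intervals are unique up to null sets, the limit is $\mathcal N(0,\sum_ip_i(1-p_i))$ with $p_i=\Pi_i[a_i,b_i]$.
\end{enumerate}
\end{theorem}

Because the bound is uniform in $h$, the band may be chosen after looking at the data. The case $s=0$ includes step functions. It therefore covers the realized distribution of a consumer's orders, however many there are and however their number depends on treatment.

Algorithm~\ref{alg} computes $\hat L(h)$ and a confidence bound.

\begin{algorithm}[h]
\caption{Estimating and certifying the guaranteed share}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Two independent samples with $N$ units per arm, a level $\alpha$, and a band $h$ that may depend on the first sample.
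\STATE In the first sample, join conflicting units. The graph is bipartite, with odd arms on one side.
\STATE Compute a maximum matching, of size $M$, and a minimum vertex cover. Set $\hat L=(1-M/N)_+$.
\STATE If $M\ge N$, return $\underline\theta=0$.
\STATE Let $\hat a_i,\hat b_i$ be the pointwise minimum and maximum of the curves in arm $i$ outside the cover.
\STATE With the empirical laws $\tilde\Pi_i$ of the second sample, return
$\underline\theta=\sum_i\tilde\Pi_i[\hat a_i,\hat b_i]-(r-1)-\sqrt{r\log(1/\alpha)/(2N)}$.
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{cor:cert}
For all laws and all $N$, $\PP\{\underline\theta\le L(h)\}\ge1-\alpha$. In $\cM_s$, moreover, $\E(L(h)-\underline\theta)_+\le C\psi_N+\sqrt{r\log(1/\alpha)/(2N)}$.
\end{corollary}

These upper bounds use Assumption~\ref{ass:level} only through its consequence
\begin{equation}\label{eq:D}
\Pi\big([a-\epsilon,b+\epsilon]\setminus[a,b]\big)\le2\kappa\epsilon\qquad\text{for all }a,b.
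\end{equation}

\begin{corollary}\label{cor:dml}
In the observational design, let $(\Pi_i)\in\cM_s$ and $\hat\pi_i\ge\pi_0>0$. Let each $\hat m_i(\cdot\mid\mathbf x)$ be a law on $\cQ_s$. Suppose that $\bar m_i=\int\hat m_i(\cdot\mid\mathbf x)\,dF_{\X}(\mathbf x)$ satisfies \eqref{eq:D} for all $\epsilon\ge\psi_N$, with $\kappa$ replaced by an $O_P(1)$ quantity. Let $\rho_\pi$ and $\rho_m$ be the maxima, over arms and folds, of $\|\hat\pi_i-\pi_i\|_{L^2(F_{\X})}$ and $\sup_{I\in\cI}\|\hat m_i(I\mid\cdot)-m_i(I\mid\cdot)\|_{L^2(F_{\X})}$. Then
\[
\sup_h|\hat L^{DML}(h)-L(h)|=O_P(\psi_N+\rho_\pi\rho_m).
\]
The condition on $\bar m_i$ holds if $\hat m_i(\cdot\mid\mathbf x)$ is a weighted empirical law of the training outcomes in arm $i$, with the $F_{\X}$-averages of the weights uniformly $O(1/N)$.
\end{corollary}

The last theorem shows that the fast rate depends on three things: taking the lower endpoint, using a band, and having a diffuse level.

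\begin{theorem}\label{thm:hard}
Let $r=2$, and measure risk by expected absolute error.
\begin{enumerate}
\item For the dominance band, the minimax risk for $U$ over $\cM_s$ is of order $(\log N)^{-s}$ when $s\ge1$. Over $\cM_0$ it equals $1/2$ for every $N$.
\item For $s\ge1$, the sharp lower bound on $\PP\{\|Q_2-Q_1\|_2\le3/16\}$ has minimax risk at least $c(\log N)^{-2s}$ over $\cM_s$.
\item Without Assumption~\ref{ass:level}, the minimax risk for $L$ at the dominance band, over laws on $\cQ_s$, equals $1/2$ for every $s$ and $N$.
\end{enumerate}
\end{theorem}

An $\infty$-Wasserstein ball is a band. Hence, for $s>1$, the guaranteed share of consumers with a small individual effect is root-$N$ estimable in that metric, and has no polynomial rate in the 2-Wasserstein metric.

\section{Conclusion}

We have characterized what an experiment reveals about the share of units whose whole distribution responds in a prescribed way. The guaranteed share is computed by a matching and learned at nearly the parametric rate. The largest possible share, which is what one needs to refute monotone response, is learned only logarithmically.

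Three questions remain open. The bounds for $s=0$ differ by a factor $\log\log N$. We have shown that the logarithms are needed for uniformity over bands, but not that they are needed for a single band. Finally, covariates can tighten the bound. With finitely many strata our results apply within each stratum, but with continuous covariates Corollary~\ref{cor:dml} estimates only the bound implied by the marginal laws.

\appendix

\section{Causal Assumptions}\label{app:ass}

\paragraph{Derivation of \eqref{eq:D}.}
Given the shape $x$, the event $Q\in[a,b]$ says that $\operatorname{ess\,sup}(a-x)\le Z\le\operatorname{ess\,inf}(b-x)$. Widening $[a,b]$ by $\epsilon$ adds a set of levels of length at most $2\epsilon$. So Assumption~\ref{ass:level} gives \eqref{eq:D} for all $\epsilon>0$.

\paragraph{If the level is not diffuse.}
Theorem~\ref{thm:id} and the coverage in Corollary~\ref{cor:cert} remain valid. One can also round all amounts down to multiples of $1/k$, which changes each effect curve by at most $1/k$. On rounded outcomes, order intervals are boxes in $\mathbb R^k$, with the values of the distribution function as coordinates. Boxes have VC dimension $2k$, so the error for the rounded problem is $O(\sqrt{k/N})$.

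\paragraph{If outcomes are measured with error.}
Suppose that in each arm all but a fraction $\beta$ of the sampled curves are observed within $\epsilon$ in supremum norm. By \eqref{eq:D}, $\|\hat\Pi_i-\Pi_i\|_{\cI}$ then grows by at most $2\kappa\epsilon+\beta$.

\section{Missing Proofs}\label{app:proofs}

The \textit{hull} of a nonempty set $A\subset\cQ$ is $[a,b]$, where $a,b\in\cQ$ are the pointwise infimum and supremum of a countable dense subset of $A$. Since the order is closed in $L^2$, the hull is the smallest order interval containing $A$.

\subsection{Proof of Theorem \ref{thm:id}}\label{app:id}

Let $F$ be the right side of \eqref{eq:L}. If the intervals are feasible and $Q_i\in[a_i,b_i]$ for all $i$, then the band event occurs. The union bound gives $L\ge F$.

A \textit{cover} is a list of Borel sets $C_1,\dots,C_r\subset\cQ$, one per arm, that contains a member of every conflicting pair. Let $w^*$ be the infimum of $\sum_i\Pi_i(C_i)$ over covers. If this sum is below $1$, every $\cQ\setminus C_i$ is nonempty. Their hulls are feasible, because the band inequalities pass to countable suprema and infima. Hence $F\ge(1-w^*)_+$.

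It remains to show that $L\le(1-w^*)_+$. We use the duality theorem of \citet{kellerer}. For Borel measures $\mu,\nu$ of equal finite mass on Polish spaces $X,Y$, and a Borel set $G\subset X\times Y$, it states that
\[
\sup_{\gamma\text{ couples }\mu,\nu}\gamma(G)=\inf\{\mu(A)+\nu(B):G\subset(A\times Y)\cup(X\times B)\}.
\]
Let $X$ be the disjoint union of the odd arms and $Y$ that of the even arms, with measure $\Pi_i$ on arm $i$. If $r$ is odd, add to $Y$ an isolated point of mass $1$. Let $G$ be the open set of conflicting pairs. The infimum is then $w^*$.

Fix $0\le w<\min(1,w^*)$. Restricting a nearly optimal coupling to $G$ and rescaling it gives measures $\gamma_i$ on conflicting pairs from arms $i$ and $i+1$. Their masses $w_i$ sum to $w$. Set $\gamma_0=\gamma_r=0$. The marginals of $\gamma_{i-1}$ and $\gamma_i$ on arm $i$ sum to at most $\Pi_i$. Write the remainder as $(1-w_{i-1}-w_i)\nu_i$, where $\nu_i$ is a probability measure. Then
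\[
\sum_{i<r}\gamma_i\otimes\bigotimes_{k\ne i,i+1}\nu_k\ +\ (1-w)\bigotimes_k\nu_k
\]
has marginals $\Pi_1,\dots,\Pi_r$, and under it the band event fails with probability at least $w$. Thus $L=F=(1-w^*)_+$.

For empirical laws, $Nw^*$ is the size of a minimum vertex cover. K\"onig's theorem gives \eqref{eq:match}, and the hulls in Algorithm~\ref{alg} attain $\hat L$. \qed

\subsection{Proof of Theorem \ref{thm:rate}(1)}

By \eqref{eq:L},
\begin{equation}\label{eq:red}
\sup_h|\hat L(h)-L(h)|\le\sum_i\|\hat\Pi_i-\Pi_i\|_{\cI}.
\end{equation}
The claim therefore follows from the next proposition, applied to $\xi_u=\delta_{Q^{(u)}}$.

\begin{proposition}\label{prop:key}
Let $\xi_1,\dots,\xi_N$ be i.i.d.\ random nonnegative measures on $\cQ_s$ of mass at most $1$, with mean $\Pi$ and average $\hat\Pi$. If \eqref{eq:D} holds for all $\epsilon\ge\psi_N$, then $\E\|\hat\Pi-\Pi\|_{\cI}\le C\psi_N$.
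\end{proposition}

We need two lemmas. In this subsection all sets are intersected with $\cQ_s$.

\begin{lemma}\label{lem:chain}
Suppose that for $0\le j\le J$ each $I\in\cI$ is assigned measurable sets $S_j^-\subset I\subset S_j^+$, and that at most $\exp(C2^j)$ pairs occur at stage $j$. Put $w_j(I)=\Pi(S_j^+\setminus S_j^-)$. Then
\[
\E\|\hat\Pi-\Pi\|_{\cI}\le\sup_Iw_J(I)+\frac{C2^J}{N}+\frac{C}{\sqrt N}\Big(1+\sup_I\sum_{j=0}^J\sqrt{2^jw_j(I)}\Big).
\]
\end{lemma}

\begin{proof}
Let $\nu=\hat\Pi-\Pi$. Then $\nu(S_J^-)-w_J\le\nu(I)\le\nu(S_J^+)+w_J$. The variable $\xi_1(S_j^\pm)-\xi_1(S_{j-1}^\pm)$ is bounded by $1$ and has second moment at most $w_j+w_{j-1}$. Let $v\ge1$. By Bernstein's inequality and a union bound, with probability at least $1-Ce^{-v}$ we have, for all $I$ and $1\le j\le J$,
\[
|\nu(S_0^\pm)|\le\frac{Cv}{\sqrt N},\qquad
|\nu(S_j^\pm)-\nu(S_{j-1}^\pm)|\le C\sqrt{\frac{v2^j(w_j+w_{j-1})}{N}}+\frac{Cv2^j}{N}.
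\]
Sum over $j$ and integrate over $v$.
\end{proof}

\begin{lemma}\label{lem:box}
Let $w>0$ and $\Pi(\Omega)\le w$, and let $g_1,\dots,g_k$ be measurable real functions on $\Omega$. There are at most $2^{9k}$ pairs $T^-\subset T^+\subset\Omega$, each with $\Pi(T^+\setminus T^-)\le w/8$, such that every set $\bigcap_l\{g_l\le t_l\}$ lies between the members of some pair.
\end{lemma}

\begin{proof}
Put $\eta=w/(8k)$ and $\Omega_0=\Omega$. Given $\Omega_{l-1}$, let
\[
n_l=\big\lfloor\Pi(\Omega_{l-1}\cap\{g_l>t_l\})/\eta\big\rfloor.
\]
Let $C_l^+$ and $C_l^-$ be the union and intersection of the sets $\{g_l\le t\}$, over all $t$ that give this same integer. Put $\Omega_l=\Omega_{l-1}\cap C_l^+$. By monotone convergence, both numbers $\Pi(\Omega_{l-1}\setminus C_l^\pm)$ lie in $[n_l\eta,(n_l+1)\eta]$.

Take $T^\pm=\bigcap_lC_l^\pm$. Then $T^+\setminus T^-\subset\bigcup_l\Omega_{l-1}\cap(C_l^+\setminus C_l^-)$, which has mass at most $k\eta=w/8$. The pair is determined by $(n_1,\dots,n_k)$. Also $\eta\sum_ln_l\le\sum_l\Pi(\Omega_{l-1}\setminus\Omega_l)\le w$. So there are at most $\binom{9k}{k}$ pairs.
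\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
Take $J=\lfloor\log_2(1/\psi_N)\rfloor$, so that $2^J/N\le\psi_N$. Replace each nonempty $I$ by the hull $[a,b]$ of $I\cap\cQ_s$. This does not change its intersection with $\cQ_s$.

\smallskip\noindent\underline{Case $s=0$.}
We construct pairs with $w_j\le8\kappa2^{-j}$ by induction, starting from $(\emptyset,\cQ)$. At stage $j<J$ put $\epsilon=2^{-j}$, $w=8\kappa\epsilon$ and $\Omega=S_j^+\setminus S_j^-$. Round $a$ and $b$ inward to the grid $\epsilon\mathbb Z$ to get $I^-$, and outward to get $I^+$. Then $I^-\subset I\subset I^+$, and $\Pi(I^+\setminus I^-)\le2\kappa\epsilon=w/4$.

Write $|\cdot|$ for Lebesgue measure. For a nondecreasing grid-valued $b'$, we have $Q\le b'$ exactly when $|\{Q>v\}|\le|\{b'>v\}|$ for $v=0,\epsilon,\dots,1-\epsilon$. Likewise, $Q\ge a'$ exactly when $|\{Q<v\}|\le|\{a'<v\}|$ for $v=\epsilon,\dots,1$. So $I^\pm\cap\Omega$ have the form in Lemma~\ref{lem:box}, with $k=2^{j+1}$ fixed functions.

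Let $T^-$ be the lower set that the lemma assigns to $I^-\cap\Omega$, and $T^+$ the upper set it assigns to $I^+\cap\Omega$. Define $S_{j+1}^\pm=S_j^-\cup T^\pm$. These sets enclose $I$, and $w_{j+1}\le w/8+w/4+w/8=w/2$. Each pair has at most $2^{18k}$ successors, so at most $2^{36\cdot2^j}$ pairs occur at stage $j$. Lemma~\ref{lem:chain} gives the bound $C\psi_N+CJ/\sqrt N\le C\psi_N$.

\smallskip
In the remaining cases we use the following observation. If $a,b$ are within $\epsilon$ of $a',b'$ in supremum norm, then $[a'+\epsilon,b'-\epsilon]\subset I\subset[a'-\epsilon,b'+\epsilon]$. By \eqref{eq:D}, the gap between these sets has mass at most $4\kappa(\epsilon+\psi_N)$.

\smallskip\noindent\underline{Case $s=1$.}
The functions $a,b$ are $R$-Lipschitz, so they lie in a fixed ball $T$ of the Sobolev space $H^1[0,1]$. In supremum norm, $T$ has a $C2^{-j}$-net of size $2^{2^j}$ for every $j$ \citep{bs}. For a Hilbert ball with such nets, the ellipsoid theorem \citep[Section 3.1, the bound on $\gamma_{1,2}$]{tal} gives sets $T_j$ of size at most $2^{2^j}$ with
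\[
\sup_{f\in T}\sum_{j\ge0}\big(2^j\operatorname{dist}_\infty(f,T_j)\big)^2\le C.
\]
At stage $j$, approximate $a$ and $b$ from $T_j$, and round the larger error up to a multiple of $4^{-j}$. At most $\exp(C2^j)$ pairs result, and $\sum_{j\le J}(2^jw_j)^2\le C$. H\"older's inequality gives $\sum_{j\le J}\sqrt{2^jw_j}\le C(J+1)^{3/4}$. Now apply Lemma~\ref{lem:chain}.

\smallskip\noindent\underline{Case $s>1$.}
Let $\bar s=\min(s,2)$, $\delta=2^{-j}$ and $\Lambda=R\delta^{\bar s-2}$. Extend each $Q\in\cQ_s$ along its tangents at $0$ and $1$. Let $Q_\delta(\tau)$ be its average over $[\tau-\delta,\tau+\delta]$. Then $|Q_\delta-Q|\le R\delta^{\bar s}$, $|Q_\delta'|\le R$ and $|Q_\delta''|\le\Lambda$.

Since $b$ is a supremum of such $Q$, the function $b+\Lambda\tau^2/2$ is within $R\delta^{\bar s}$ of a convex function whose size and Lipschitz constant are at most $C\Lambda$. These convex functions have $\epsilon$-entropy at most $C\sqrt{\Lambda/\epsilon}$ in supremum norm \citep{bron}. At $\epsilon=R\delta^{\bar s}$ this is $C2^j$. The same argument applies to $-a$. We obtain $\exp(C2^j)$ pairs with
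\begin{equation}\label{eq:smooth}
w_j\le C(2^{-j\bar s}+\psi_N).
\end{equation}
Because $\bar s>1$, we have $\sum_{j\le J}\sqrt{2^jw_j}\le C$. Lemma~\ref{lem:chain} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}(2)}

Call a finite family $\mathcal F$ of measurable functions $f:[0,1]\to[0,1]$ \textit{realizable} in $\cQ_s$ if there are curves $x_t$, measurable in $t\in[0,1]$, and $q_f\in\cQ$ such that, for all $z\in[0,2]$,
\[
z/4+x_t\in\cQ_s,\qquad\text{and}\qquad z/4+x_t\le q_f\iff z\le f(t).
\]
Divide the unit square into a grid of $n\le N$ congruent rectangular cells $e$. Let $\omega_e(f)$ be the fraction of $e$ below the graph of $f$. With independent uniform signs $\varepsilon_e$, put
\[
\mathfrak R=n^{-1/2}\,\E\max_{f\in\mathcal F}\sum_e\varepsilon_e\omega_e(f).
\]

\begin{lemma}\label{lem:lower}
If $\mathcal F$ is realizable in $\cQ_s$, the minimax risk in Theorem~\ref{thm:rate}(2) is at least $c\mathfrak R/\sqrt N$. One band per member of $\mathcal F$ suffices.
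\end{lemma}

\begin{proof}
Let $\eta=\sqrt{n/(6N)}$ and $\sigma\in\{\pm1\}^n$. Give $(t,z)$ density $(1+\eta\sigma_e)/2$ on $e$ and $(1-\eta\sigma_e)/2$ on $e+(0,1)$. Let $Q_1=z/4+x_t$. Its level has conditional density at most $3$. In every other arm, let $Q_i$ be a constant function, uniform on $[0,1/4]$. These laws lie in $\cM_s$.

Let the band $h_f$ have $h_1^-=-q_f$, all other lower limits equal to $-1$, and all upper limits equal to $1$. We claim that
\begin{equation}\label{eq:lin}
L(h_f)=\Pi_1[0,q_f]=\frac12\int_0^1f+\frac{\eta}{2n}\sum_e\sigma_e\omega_e(f).
\end{equation}
Taking $[0,q_f]$ in arm 1 and $\cQ$ in the others shows that $L(h_f)\ge\Pi_1[0,q_f]$. Conversely, take feasible intervals and put $u=\operatorname{ess\,sup}a_2$. Then $b_1\le q_f+u$, so $\Pi_1[a_1,b_1]\le\min(1,\Pi_1[0,q_f]+3u)$. Also $\Pi_2[a_2,b_2]\le(1-4u)_+$. Theorem~\ref{thm:id} now gives \eqref{eq:lin}.

Put the uniform prior on $\sigma$ and reveal all sampled pairs $(t,z)$, which can only lower the risk. The posterior is a product law, with $p_e$ the posterior probability that $\sigma_e=1$. Let $\sigma'$ be a second posterior draw, independent of $\sigma$ given the data. By the triangle inequality, the Bayes risk is at least
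\[
\frac{\eta}{4n}\,\E\max_f\Big|\sum_e(\sigma_e-\sigma_e')\omega_e(f)\Big|.
\]
The vector $\sigma-\sigma'$ has the law of $(\varepsilon_e|\sigma_e-\sigma_e'|)_e$, with $\varepsilon$ independent of everything else.

Two samples whose parameters differ in one sign have Kullback--Leibler divergence at most $3N\eta^2/n=1/2$. Their total variation distance is therefore at most $1/2$. Hence
\[
\E|\sigma_e-\sigma_e'|=4\E[p_e(1-p_e)]\ge2\E\min(p_e,1-p_e)\ge1/2,
\]
and by symmetry the left side is the same for all $e$. Jensen's inequality, conditionally on $\varepsilon$, bounds the Bayes risk below by $\eta\mathfrak R/(8\sqrt n)$.
\end{proof}

Below we use that a sum $W$ of $k$ independent signs has $\E W_+\ge c\sqrt k$.

\smallskip\noindent\underline{A single band, and the case $s>1$.}
Take $n=1$, $x_t=0$, $\mathcal F=\{0,1\}$ and $q_f=f/4$. Then $\mathfrak R=1/2$. Since $L(h_0)=0$ is known in this construction, the band $h_1$ alone forces risk $cN^{-1/2}$.

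\smallskip\noindent\underline{Case $s=1$.}
Every finite family of 1-Lipschitz functions into $[0,1]$ is realizable. Take $x_t(\tau)=(1+\tau-|\tau-t|)/4$ and $q_f(\tau)=(1+\tau+f(\tau))/4$, and note that $\min_\tau(f(\tau)+|\tau-t|)=f(t)$.

Use $n=\lfloor\sqrt N\rfloor^2$ square cells. Put $J=\lfloor(\log N)/4\rfloor$ and $\lambda=1/\lceil\sqrt J\rceil$. We build $f$ from the signs by successive refinement, as in \citet{shor}. A \textit{segment} of depth $j$ is the graph of an affine function over an interval of length $\ell=4^{-j}$. Its \textit{tube} is the set of points within vertical distance $\lambda\ell/2$. Its \textit{core} is the part of the tube over the middle half of the interval, at vertical distance less than $\lambda\ell/8$. The segment is \textit{active} if $j<J$ and its slope lies in $(-1,1)$.

Start from the horizontal segment at height $1/2$. For an active segment, let $W$ be the sum of the signs of the cells inside its core. Consider the trapezoid that vanishes at both ends of the interval, equals $\lambda\ell/4$ on the middle half, and is linear on the outer quarters. Add it to the segment if $W>0$, and subtract it otherwise. This yields four segments of depth $j+1$. Their tubes lie in the old tube and avoid the interior of the old core. In either case their slopes differ from the old slope by $\lambda,0,0,-\lambda$ in some order.

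The final function $f$ is 1-Lipschitz with values in $[0,1]$. Let $\mathcal F$ be the set of possible outcomes. Along a uniformly chosen line of descent, the slope is a martingale whose steps have variance at most $\lambda^2/2$. By Kolmogorov's inequality, at least $4^j/2$ segments of each depth $j<J$ are active.

For large $N$, each core contains at least $n\lambda\ell^2/16$ cells, none of them inspected earlier. On these cells $\omega_e(f)=\one\{W>0\}$. Signs that are never inspected have conditional mean zero. Therefore
\[
\mathfrak R\ge n^{-1/2}\sum_{j<J}\frac{4^j}{2}\,c\sqrt{n\lambda}\,4^{-j}\ge cJ^{3/4}.
\]

\smallskip\noindent\underline{Case $s=0$.}
Here a curve can touch a threshold in several places. We use this to gain a constant at every scale.

Fix an integer $B\ge4$. For each $j$ we define two finite families of vectors of a common length. The \textit{thresholds} $q$ are nondecreasing, with entries in $\{0,\dots,B^j\}$. The $(B-1)^j$ \textit{profiles} $g$ have entries in $\{0,1,\dots,\infty\}$ and minimum $0$. Put
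\[
\zeta(g,q)=\min_p(g_p+q_p)\in\{0,\dots,B^j\}.
\]
At stage $0$, both families consist of the vector $(0)$.

At stage $j$, write $H=B^{j-1}$. Concatenate $2(B-1)$ copies of the previous index set, in the order $E_{B-2},\dots,E_0,F_0,\dots,F_{B-2}$. Every list $q^0,\dots,q^{B-2}$ of previous thresholds defines two new ones:
\begin{itemize}
\item the \textit{early} threshold equals $(B-2-i)H+q^i$ on $E_i$, and $BH$ on every $F_i$;
\item the \textit{late} threshold equals $0$ on every $E_i$, and $iH+q^i$ on $F_i$.
\end{itemize}
Both are nondecreasing. For $0\le i\le B-2$ and a previous profile $g$, the new profile $(i,g)$ equals $g+(i+1)H$ on $E_i$, $g$ on $F_i$, and $\infty$ elsewhere. Since $\zeta(g,q^i)\le H$,
\begin{equation}\label{eq:rec}
\begin{aligned}
\zeta((i,g),\text{early})&=\min\{(B-1)H+\zeta(g,q^i),\,BH\}=(B-1)H+\zeta(g,q^i),\\
\zeta((i,g),\text{late})&=\min\{(i+1)H,\,iH+\zeta(g,q^i)\}=iH+\zeta(g,q^i).
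\end{aligned}
\end{equation}

At stage $j$, use a grid with one column per profile and $B^j$ rows. It has $n_j=(B(B-1))^j$ cells. Let $f_q=\zeta(g,q)/B^j$ on column $g$.

This family is realizable in $\cQ$. Put $y_p=-\min\{B^j,\min_{p'\le p}g_{p'}\}$, which is nondecreasing in $p$. Since $q$ is nonnegative and nondecreasing, $\min_p(q_p-y_p)=\zeta(g,q)$. Read vectors as step functions on $[0,1]$. For $t$ in column $g$ take $x_t=(1+y/B^j)/4$, and for $f_q$ take the curve $(1+q/B^j)/4$.

Let $\mathfrak R_j$ be the value of $\mathfrak R$ at stage $j$. Group the rows into blocks $0,\dots,B-1$ of height $H$. Let $W$ be the sum, over all columns $(i,g)$, of the signs in blocks $i+1,\dots,B-2$. It has $(B-2)n_j/(2B)\ge n_j/4$ terms. Choose an early threshold if $W>0$, and a late one otherwise.

By \eqref{eq:rec}, the choice of each $q^i$ is then a copy of the problem at stage $j-1$. It uses block $B-1$ or block $i$ of the columns $(i,\cdot)$, and both blocks are independent of $W$. The complete blocks below the graph contribute $\E W_+$ in expectation. Thus
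\[
\sqrt{n_j}\,\mathfrak R_j\ge\E W_++(B-1)\sqrt{n_{j-1}}\,\mathfrak R_{j-1},
\qquad\text{so}\qquad
\mathfrak R_j\ge c+\sqrt{1-1/B}\ \mathfrak R_{j-1}.
\]
Since $\mathfrak R_0=0$ and $(1-1/B)^{B/2}\ge1/2$, we get $\mathfrak R_B\ge cB/2$. Take $B=\lfloor\log N/(2\log\log N)\rfloor$. Then $n_B\le B^{2B}\le N$, and Lemma~\ref{lem:lower} applies. \qed

\subsection{Proofs of Theorem \ref{thm:rate}(3) and the Corollaries}

\begin{proof}[Proof of Theorem \ref{thm:rate}(3)]
In $\cM_s$, \eqref{eq:D} holds for every $\epsilon>0$. So \eqref{eq:smooth} holds for all $j$ without the term $\psi_N$, and the $L^2(\Pi_i)$ bracketing entropy of $\cI$ at radius $u$ is at most $Cu^{-2/\bar s}$. Its square root is integrable at $0$, which makes $\cI$ a Donsker class \citep[Theorem 19.5]{vdv}.

Let $\mathcal K$ be the set of feasible tuples with $R$-Lipschitz endpoints. It is compact in supremum norm. By taking hulls, we may restrict \eqref{eq:L} to $\mathcal K$ whenever its value is positive, for both the true and the empirical laws. Let $V$ and $\hat V$ be the two objectives, and put $G_N=\sqrt N(\hat V-V)$.

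By \eqref{eq:D}, the indicator of $[a_i,b_i]$ depends continuously on the endpoints in $L^2(\Pi_i)$. So $V$ is continuous and has a nonempty compact set $\mathcal K^*$ of maximizers. Let $\hat k$ maximize $\hat V$ on $\mathcal K$. With probability tending to one,
\[
\sup_{\mathcal K^*}G_N\le\sqrt N(\hat L-L)\le G_N(\hat k).
\]
Uniform convergence gives $V(\hat k)\to L$ in probability, so the distance from $\hat k$ to $\mathcal K^*$ tends to zero. By asymptotic equicontinuity, the two outer terms differ by $o_P(1)$. The continuous mapping theorem gives the limit.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cert}]
Condition on the first sample. If $M<N$, the fitted intervals are feasible, so $\sum_i\Pi_i[\hat a_i,\hat b_i]-(r-1)\le L(h)$. Hoeffding's inequality for $rN$ independent terms gives the coverage, which is trivial if $M\ge N$. The fitted intervals attain $\hat L$, so in both cases
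\[
L(h)-\underline\theta\le2\sum_i\|\hat\Pi_i-\Pi_i\|_{\cI}+\sum_i\|\tilde\Pi_i-\Pi_i\|_{\cI}+\sqrt{r\log(1/\alpha)/(2N)}.
\]
Apply Proposition~\ref{prop:key}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dml}]
Fix a fold and condition on the others. The bias at $I$ is
\[
\E\big[(\pi_i(\X)/\hat\pi_i(\X)-1)\,(m_i(I\mid\X)-\hat m_i(I\mid\X))\big],
\]
which is at most $\rho_\pi\rho_m/\pi_0$ in absolute value. Each summand is a fixed linear combination of the random measures
\[
\hat m_i(\cdot\mid\X),\qquad\frac{\pi_0\one\{D=d^i\}}{\hat\pi_i(\X)}\,\delta_Q,\qquad\frac{\pi_0\one\{D=d^i\}}{\hat\pi_i(\X)}\,\hat m_i(\cdot\mid\X).
\]
They have mass at most $1$, and their means are dominated by $\bar m_i$, $\Pi_i$ and $\bar m_i$. Proposition~\ref{prop:key} bounds the centered terms by $O_P(\psi_N)$, and \eqref{eq:red} holds for signed measures too.

For the last claim, $\bar m_i$ is dominated by a constant times the training average of $\one\{D=d^i\}\delta_Q$. Applying Proposition~\ref{prop:key} to that average gives $\bar m_i([a-\epsilon,b+\epsilon]\setminus[a,b])=O(\epsilon)+O_P(\psi_N)$, uniformly in $a$, $b$ and $\epsilon$.
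\end{proof}

\subsection{Proof of Theorem \ref{thm:hard}}

\noindent\underline{The upper bound in (1).}
Call $A\subset\cQ$ increasing if $Q\in A$ and $Q\le Q'$ imply $Q'\in A$. The duality theorem of \citet{strassen} gives
\[
U=1-\sup_A[\Pi_1(A)-\Pi_2(A)],
\]
with the supremum over closed increasing sets. Estimate $U$ by substituting the empirical laws.

Partition $\cQ_s$ into $K\le\exp(C\epsilon^{-1/s})$ Borel cells of diameter at most $\epsilon$ in supremum norm, using the standard entropy bound for H\"older balls. Let $z_A(x)$ be the infimum of those $z$ for which $z+x$ dominates a member of $A$. If $Z+x$ lies in a cell that meets both $A$ and its complement, then $|Z-z_A(x)|\le\epsilon$. Such cells therefore have total mass at most $2\kappa\epsilon$. It follows that
\[
\E\sup_A|\hat\Pi_i(A)-\Pi_i(A)|\le2\kappa\epsilon+\sqrt{K/N}.
\]
Take $\epsilon=C(\log N)^{-s}$, with $C$ large enough that $K\le\sqrt N$.

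\smallskip\noindent\underline{A testing scheme.}
Each unit receives a label from a set of even size $K$, and an independent variable $z$ that is uniform on $[1/4,1/2]$. In each arm, the outcome is a fixed function of these. Under $H_0$, labels are uniform on the whole set in both arms. Under $H_1$, a half of the set is chosen uniformly at random. Labels in arm 1 are uniform on this half, and labels in arm 2 on the other half.

Under either hypothesis, the $2N$ labels are distinct with probability at least $1-2N^2/K$. Given that they are distinct, they have the same law under both. So the total variation distance is at most $2N^2/K$. If the target under every choice of half differs by at least $\Delta$, in the same direction, from its value under $H_0$, the minimax risk is at least
\begin{equation}\label{eq:test}
\tfrac12\Delta\,(1-2N^2/K).
\end{equation}

\smallskip\noindent\underline{The lower bound in (1) for $s=0$.}
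Give the labels $v$ distinct points $t_v\in(0,1/2)$. In both arms let
\[
Q(\tau)=z+\tfrac14\one\{\tau>t_v\}+\tfrac14\one\{\tau>1-t_v\}.
\]
Under $H_0$ the two laws coincide, so $U=1$. For different labels, $Q_1\le Q_2$ requires $z_2\ge z_1+1/4$, so $U=0$ under $H_1$. Let $K\to\infty$ in \eqref{eq:test}. The constant estimator $1/2$ attains the resulting bound.

\smallskip\noindent\underline{The lower bound in (1) for $s\ge1$.}
Let $K=8N^2$ and $k=\lceil8\log K\rceil$. By the Varshamov--Gilbert bound, we can take as labels $K$ vectors $v\in\{\pm1\}^k$, any two of which differ in at least $k/4$ coordinates. Let $\varphi$ be smooth, supported in $(0,1)$ and antisymmetric about $1/2$, with maximum $1$. Put
\[
x_v(\tau)=\tau/4+\epsilon\sum_{l=1}^kv_l\,\varphi(k\tau-l+1),\qquad\epsilon=ck^{-s}.
\]
For small $c$, the outcomes $Q=z+x_v$ define laws in $\cM_s$. Again $U=1$ under $H_0$. For $v\ne v'$ we have $\max(x_v-x_{v'})=2\epsilon$, so $U\le1-8\epsilon$ under $H_1$. Apply \eqref{eq:test}.

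\smallskip\noindent\underline{Part (2).}
Keep these labels, but set $Q_1=z_1+x_v$ and $Q_2=z_2+x_{-v'}$. With $A=4\epsilon^2\|\varphi\|_2^2$,
\[
\|Q_2-Q_1\|_2^2=(z_2-z_1)^2+A\,\#\{l:v_l=v_l'\}/k.
\]
The last term equals $A$ if $v=v'$, and is at most $3A/4$ otherwise.

For $1/8\le u\le1/4$, the supremum of $\PP\{|z_2-z_1|>u\}$ over couplings is $2-8u$. Indeed, $z_1$ must lie within $1/4-u$ of an endpoint, and exchanging the two end segments approaches this bound.

Put $t=3/16$, and take $c$ small enough that $t^2-A\ge1/64$. The target equals $8\sqrt{t^2-A}-1$ under $H_0$. Under $H_1$ it is at least $8\sqrt{t^2-3A/4}-1$. The gap is at least $A/t$, and \eqref{eq:test} gives the claim.

\smallskip\noindent\underline{Part (3).}
Give the labels distinct points $t_v\in(0,1)$. For small $c$ and $\beta>0$, the curves
\[
Q_1(\tau)=\tfrac{1+\tau}{3}-c(\tau-t_v)^2,\qquad Q_2(\tau)=\tfrac{1+\tau}{3}+c(\tau-t_{v'})^2-\beta
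\]
lie in $\cQ_s$. They satisfy $\min(Q_2-Q_1)=c(t_v-t_{v'})^2/2-\beta$. If $\beta$ is small enough, then $Q_1\le Q_2$ exactly when $v\ne v'$. So $L=0$ under $H_0$ and $L=1$ under $H_1$. Let $K\to\infty$ in \eqref{eq:test}. \qed

\end{document}
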